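# A Short Proof of Identifiability for Multiple Mediators Missing Not at Random

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mediation analysis requires the joint distribution of the outcome and the mediators, which is difficult to recover when each mediator affects its own chance of being recorded. Jin, Luo, Wang and Geng (2026) showed that this distribution is identifiable under four missing not at random (MNAR) mechanisms, subject to rank, relevance or unique-root conditions. We derive all four results from one comparison lemma. If two laws produce the same observed data, their likelihood ratio is a product of one factor per mediator, and each factor has mean one given the remaining study variables. The rank and relevance conditions each force the factors to equal one in a single step. For the logistic mechanism, the elimination of nuisance parameters is replaced by the fact that all pairs of opposite vertices of a cube have the same midpoint.

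*Key words and phrases:* Causal mediation analysis; identifiability; likelihood ratio; missing not at random; multiple mediators.

## 1. Introduction

Knowing that a treatment changes an outcome leaves open how it does so. Mediation analysis addresses this question by splitting the total effect into direct and indirect parts. Pearl (2001) and Imai, Keele and Yamamoto (2010) expressed these parts through the joint distribution of the study variables. Daniel et al. (2015) and Taguri, Featherstone and Cheng (2018) treated several mediators.

That distribution is not directly available when mediators are incompletely recorded. If the data are MNAR in the sense of Rubin (1976), recovering it requires further structure. One source of structure is a shadow variable, which is associated with the incomplete variable but does not affect its missingness (D'Haultfœuille, 2010; Wang, Shao and Kim, 2014). Others are parametric models (Miao, Ding and Geng, 2016) and graphical restrictions (Ma, Geng and Hu, 2003; Mohan and Pearl, 2021).

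Several papers are close to the present setting. Ding and Geng (2014) studied one incomplete covariate under a rank condition, a relevance condition and a logistic model, the last leading to a quadratic equation. Zuo et al. (2025) and Nguyen et al. (2026) allowed both a mediator and the outcome to be missing. Li et al. (2023) treated several variables that each affect their own missingness, using an odds ratio factorization and integral equations. These arguments generally set up equations for the missingness odds, solve them, and rebuild the full distribution from the complete cases.

Jin et al. (2026) obtained identification for two parallel mediators under four MNAR mechanisms. Their most general mechanism is handled by eliminating four logistic parameters per mediator, which gives four quadratic equations with twelve coefficients.

This paper gives one short proof of their identification results, Theorems 2–5 below, which keep their original numbers. We compare two laws with the same observed data. The complete cases show that the likelihood ratio is a product $h_1h_2$. The cases with the second mediator recorded show that $h_1$ has conditional mean one. The second mediator's response probability cancels, and it remains only to check that $h_1=1$.

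Comparing two candidate laws through ratios is a familiar device for a single incomplete variable (Wang, Shao and Kim, 2014; Miao, Ding and Geng, 2016; Sun et al., 2018). Our mean-one identity is a reweighted form of the shadow variable equation of D'Haultfœuille (2010) and Li et al. (2023). What we add is the observation that this form, which contains no response indicator, serves for all of the nonparametric results at once, together with a short treatment of the quadratics.

Section 2 fixes notation. Section 3 states the mediation formula and the comparison lemma. Section 4 states the identification results, and Section 5 compares the proof with earlier ones. All proofs are in the Supplementary Materials, which follow Section 5.

## 2. Notation and assumptions

Let $T\in\{0,1\}$ be the treatment, $X$ the baseline covariates and $Y$ the outcome. The vector $V=(T,X,Y)$ is always observed. For $i=1,2$, the mediator $M_i$ is observed when $R_i=1$ and missing when $R_i=0$. The mediators take finitely many values, except in Lemma 1 and Remark 1, where they are arbitrary. Statements about conditional distributions are understood almost surely.

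Write $M_i(t)$ and $Y(t,m_1,m_2)$ for the potential mediators and the integrable potential outcomes. We assume consistency and composition, and that neither mediator affects the other. Put
$$
\mu(t,t',t'')=E\{Y(t,M_1(t'),M_2(t''))\}.
$$
The natural direct and indirect effects are
$$
NDE=\mu(1,0,0)-\mu(0,0,0),\qquad NIE=\mu(1,1,1)-\mu(1,0,0).
$$
The mediator-specific effects and their interaction are also contrasts of $\mu$. The causal assumptions are those of Jin et al. (2026), each imposed for all $t,t',t'',m_1,m_2$.

**Assumption 1** (Treatment and outcome). $T\perp\!\!\!\perp Y(t,m_1,m_2)\mid X$.

**Assumption 2** (Mediators and outcome). $(M_1(t),M_2(t))\perp\!\!\!\perp Y(t,m_1,m_2)\mid (X,T=t)$.

**Assumption 3** (Treatment and mediators). $T\perp\!\!\!\perp (M_1(t),M_2(t))\mid X$.

**Assumption 4** (Cross-world independence). $Y(t,m_1,m_2)\perp\!\!\!\perp (M_1(t'),M_2(t''))\mid X$ and $M_1(t')\perp\!\!\!\perp M_2(t'')\mid X$.

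## 3. Missing data mechanisms

The causal effects depend on the data through the following standard formula.

**Theorem 1.** *Assumptions 1–4 imply*
$$
\begin{aligned}
\mu(t,t',t'')=E\Big[\sum_{m_1,m_2}&E(Y\mid T=t,M_1=m_1,M_2=m_2,X)\\
&\times P(M_1=m_1\mid T=t',X)\,P(M_2=m_2\mid T=t'',X)\Big].
\end{aligned}\tag{3.1}
$$

As is implicit in Jin et al. (2026), we assume enough overlap for (3.1) to be defined. That is, both treatments have positive probability given $X$, and so does each event $\{T=t,M_1=m_1,M_2=m_2\}$ that receives positive weight. The effects are then identified as soon as the law of $(M_1,M_2,V)$ is.

Each mechanism in Section 4 implies
$$
R_1\perp\!\!\!\perp (M_2,R_2)\mid (M_1,V),\qquad R_2\perp\!\!\!\perp (M_1,R_1)\mid (M_2,V).\tag{3.2}
$$
Let $\pi_i=P(R_i=1\mid M_i,V)$. By (3.2),
$$
E(R_i\mid M_1,M_2,V)=\pi_i,\qquad E(R_1R_2\mid M_1,M_2,V)=\pi_1\pi_2.\tag{3.3}
$$
The mechanisms differ only in the form allowed for $\pi_i$.

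Let $P$ be the true law. A *competitor* is a law $\tilde P$ that obeys the same mechanism, has positive response probabilities $\tilde\pi_i$, and gives the observed data the same distribution. Under Mechanism 4 it must also obey the logistic model. *Identifiable* means that every competitor agrees with $P$ on $(M_1,M_2,V)$. The rank, relevance and root conditions below are imposed on $P$ only.

**Lemma 1** (Comparison). *Suppose that $P$ satisfies (3.2) with $\pi_1,\pi_2>0$. Let $\tilde P$ be a competitor and put $h_i=\pi_i/\tilde\pi_i$. Then, as laws of $(M_1,M_2,V)$,*
$$
d\tilde P=h_1h_2\,dP,\tag{3.4}
$$
*and*
$$
E(h_1\mid M_2,V)=E(h_2\mid M_1,V)=1.\tag{3.5}
$$

## 4. Identifiability under MNAR mechanisms

### 4.1 Identifiability under MNAR mechanism 1

**Mechanism 1.** $R_1\perp\!\!\!\perp (T,Y,M_2,R_2)\mid(M_1,X)$ and $R_2\perp\!\!\!\perp (T,Y,M_1,R_1)\mid(M_2,X)$.

Here $\pi_i$ is a function of $(M_i,X)$. In this subsection and the next, $Y$ takes finitely many values. Let $\Theta_i(t,x)$ be the matrix whose entry in row $y$ and column $m$ is
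$$
P(R_1=R_2=1,\ M_i=m,\ Y=y\mid T=t,X=x).
$$

**Theorem 2.** *Mechanism 1 and the following conditions make $P(Y,M_1,M_2\mid T,X)$ identifiable.*

1. ***Positivity:*** *$\pi_1>0$ and $\pi_2>0$.*
2. ***Rank:*** *$\Theta_1(t,x)$ and $\Theta_2(t,x)$ have full column rank for every $(t,x)$.*

*If Assumptions 1–4 also hold, so are the NDE and NIE.*

### 4.2 Identifiability under MNAR mechanism 2

**Mechanism 2.** $R_1\perp\!\!\!\perp (Y,M_2,R_2)\mid(M_1,T,X)$ and $R_2\perp\!\!\!\perp (Y,M_1,R_1)\mid(M_2,T,X)$.

Now $\pi_i$ may depend on the treatment as well, but not on the outcome.

**Theorem 3.** *Theorem 2 remains true with Mechanism 2 in place of Mechanism 1.*

**Remark 1.** For arbitrary mediators and outcomes, the rank condition can be replaced by completeness. Suppose that, for $i=1,2$, every integrable $g(M_i,T,X)$ with $E(g\mid V)=0$ vanishes. By (3.5), $h_i-1$ is such a function. Hence (3.4) identifies the joint law.

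### 4.3 Identifiability under MNAR mechanism 3

**Mechanism 3.** $R_1\perp\!\!\!\perp (T,M_2,R_2)\mid(M_1,X,Y)$ and $R_2\perp\!\!\!\perp (T,M_1,R_1)\mid(M_2,X,Y)$.

In this case $\pi_i$ may depend on the outcome, but not on the treatment. Both $X$ and $Y$ are arbitrary.

**Theorem 4.** *For binary mediators, Mechanism 3 and the following conditions make $P(Y,M_1,M_2\mid T,X)$ identifiable.*

1. ***Positivity:*** *$\pi_1>0$ and $\pi_2>0$.*
2. ***Relevance:*** *$T\not\perp\!\!\!\perp M_i\mid (X=x,Y=y)$ for $i=1,2$ and every $(x,y)$.*

*If Assumptions 1–4 also hold, so are the NDE and NIE.*

**Remark 2.** Jin et al. (2026) write relevance as $T\not\perp\!\!\!\perp M_i\mid(X,Y)$. We read this stratum by stratum, as in Ding and Geng (2014), because dependence in only some strata does not suffice. Suppose that $P(X=0)>0$ and that, given $X=0$, the pair $(M_1,R_1)$ is independent of everything else. Within this stratum, consider two specifications:

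- $P(M_1=1)=1/2$, with $\pi_1(0)=\pi_1(1)=1/2$;
- $P(M_1=1)=1/3$, with $\pi_1(0)=3/8$ and $\pi_1(1)=3/4$.

Both give $P(M_1=m,R_1=1)=1/4$ for $m=0,1$, so they cannot be distinguished, whatever happens in the other strata.

**Remark 3.** Theorem 4 cannot be proved by inverting the complete-case analogue of $\Theta_1$. In one stratum, let the probabilities of $(M_1,T,M_2)$ be
$$
\frac1{22}\begin{pmatrix}6&2\\2&2\end{pmatrix}\ \text{ for } M_2=0,\qquad
\frac1{22}\begin{pmatrix}1&3\\3&3\end{pmatrix}\ \text{ for } M_2=1,
$$
with rows indexed by $M_1$ and columns by $T$. Both mediators are associated with $T$. Yet if $\pi_2(0)=1/4$ and $\pi_2(1)=1/2$, the complete-case table of $(M_1,T)$ has rank one. Identity (3.5) avoids this difficulty because it holds in the whole population.

### 4.4 Identifiability under MNAR mechanism 4

**Mechanism 4.** The response indicators satisfy (3.2).

For this mechanism all variables are binary, and the response probabilities are parametric.

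**Assumption 5.** There are affine functions $\lambda,\lambda'$ of $v=(t,x,y)$ such that
$$
\begin{aligned}
\operatorname{logit}P(R_1=0\mid M_1=m,V=v)&=\lambda(v)+\alpha_{M_1}m,\\
\operatorname{logit}P(R_2=0\mid M_2=m,V=v)&=\lambda'(v)+\beta_{M_2}m.
\end{aligned}
$$

Define the observed-data quantities
$$
a_v=\frac{P(M_1=0,R_1=R_2=1\mid V=v)}{P(R_1=0,R_2=1\mid V=v)},\qquad
c_v=\frac{P(M_1=1,R_1=R_2=1\mid V=v)}{P(R_1=0,R_2=1\mid V=v)},
$$
and put $L_v(b)=a_v+c_vb$. All eight values of $V$ have positive probability, as is needed for these ratios to exist. The two quadratics of Jin et al. (2026) are
$$
\begin{aligned}
F_1b^2+G_1b+H_1&=L_{100}(b)L_{011}(b)-L_{001}(b)L_{110}(b),\\
F_2b^2+G_2b+H_2&=L_{000}(b)L_{111}(b)-L_{010}(b)L_{101}(b).
\end{aligned}\tag{4.1}
$$
Their coefficient formulas are (4.1) multiplied out. For instance, $F_1=c_{100}c_{011}-c_{001}c_{110}$ and $H_1=a_{100}a_{011}-a_{001}a_{110}$.

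Let $\mathcal S_B$ be the set of common positive roots of (4.1). Define $\mathcal S_{B'}$ in the same way, exchanging $(M_1,R_1)$ with $(M_2,R_2)$.

**Theorem 5.** *For binary $M_1,M_2,X,Y$, Mechanism 4, Assumption 5 and the following conditions make $P(Y,M_1,M_2\mid T,X)$ identifiable.*

1. ***Positivity:*** *$\pi_1>0$ and $\pi_2>0$.*
2. ***Unique roots:*** *each of $\mathcal S_B$ and $\mathcal S_{B'}$ has exactly one element.*

*These elements are $e^{\alpha_{M_1}}$ and $e^{\beta_{M_2}}$, respectively. If Assumptions 1–4 also hold, the NDE and NIE are identifiable.*

## 5. Discussion

The proof consists of Lemma 1 and three short checks that $h_1=h_2=1$. Compared with the route through the missingness odds, it saves work in three places.

First, the two mediators are separated once for all mechanisms. No odds ratio factorization is needed, and the distribution within the incomplete patterns is never reconstructed.

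Second, relevance is used as stated. There is no determinant to compute and no need to transfer an association from the population to the respondents, a transfer that can fail by Remark 3. The approach of Li et al. (2023) can be adapted to avoid that failure by keeping the other mediator in the conditioning set, but it then works with a larger complete-case system.

Third, the quadratics stay in factored form, where the true parameter is visibly a root. No nuisance parameter is eliminated or solved for.

The earlier arguments are also elementary, and for Mechanism 2 taken alone the saving over the linear system in Zuo et al. (2025) is small. The gain is in obtaining all four theorems together. We have not seen the supplement of Jin et al. (2026), so our comparison is with the derivation described in their main text and with the works cited in Section 1. Our argument concerns identification only and does not address estimation.

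## Supplementary Materials

### S1. Proof of Theorem 1

This is the usual argument, included for completeness. Split according to the values of $M_1(t')$ and $M_2(t'')$. By Assumption 4, the mean of $Y(t,M_1(t'),M_2(t''))$ given $X$ is
$$
\sum_{m_1,m_2}E\{Y(t,m_1,m_2)\mid X\}\,P\{M_1(t')=m_1\mid X\}\,P\{M_2(t'')=m_2\mid X\}.
$$
Assumption 1 lets us add $T=t$ to the conditioning in the first factor, and Assumption 2 then lets us add $M_1(t)=m_1$ and $M_2(t)=m_2$. Assumption 3 lets us add $T=t'$ in the second factor and $T=t''$ in the third. Consistency and averaging over $X$ give (3.1). ∎

### S2. Proof of Lemma 1

Let $g\ge0$ be a function of $(M_1,M_2,V)$. Since $R_1R_2g$ is observed, it has the same mean under both laws. By (3.3),
$$
\tilde E(\tilde\pi_1\tilde\pi_2\,g)=E(\pi_1\pi_2\,g).
$$
Replacing $g$ by $g/(\tilde\pi_1\tilde\pi_2)$ gives (3.4).

If $g$ depends only on $(M_2,V)$, then $R_2g$ is also observed. By (3.3) and (3.4),
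$$
E(\pi_2\,g)=\tilde E(\tilde\pi_2\,g)=E(h_1\pi_2\,g).
$$
Replacing $g$ by $g/\pi_2$ gives $E(h_1\mid M_2,V)=1$. The other identity is symmetric. ∎

In each proof below, fix a competitor. By symmetry it suffices to show that $h_1=1$. Then (3.4) identifies the joint law, and Theorem 1 identifies the effects.

### S3. Proof of Theorems 2 and 3

Under either mechanism, $u=(h_1-1)/\pi_1$ is a function of $(M_1,T,X)$. Since $\pi_2$ is a function of $(M_2,V)$, (3.3) and (3.5) give
$$
E(R_1R_2u\mid V)=E\{\pi_2(h_1-1)\mid V\}=0.
$$
After multiplication by $P(Y=y\mid T=t,X=x)$, this is row $y$ of the equation $\Theta_1(t,x)\,u(\cdot,t,x)=0$. Full column rank gives $u=0$, so $h_1=1$. ∎

### S4. Proof of Theorem 4

Fix $(x,y)$. Under Mechanism 3, $h_1$ is then a function of $m_1$ alone. By (3.5), $E(h_1\mid V)=1$, so
$$
h_1(0)+\{h_1(1)-h_1(0)\}\,P(M_1=1\mid T=t,X=x,Y=y)=1,\qquad t=0,1.
$$
Relevance says that both values of $t$ occur in this stratum and that the two probabilities differ. Hence $h_1(1)=h_1(0)=1$. ∎

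### S5. Proof of Theorem 5

Put $B=e^{\alpha_{M_1}}$. By (3.2) and Assumption 5,
$$
P(M_1=m,R_1=0,R_2=1\mid V=v)=e^{\lambda(v)}B^m\,P(M_1=m,R_1=R_2=1\mid V=v).
$$
Summing over $m=0,1$, as Ding and Geng (2014) do for one variable, gives
$$
L_v(B)=e^{-\lambda(v)}.\tag{S.1}
$$
Each of the four products in (4.1) pairs opposite vertices of $\{0,1\}^3$. Since $\lambda$ is affine, at $b=B$ each product equals $\exp\{-2\lambda(\tfrac12,\tfrac12,\tfrac12)\}$. Thus $B\in\mathcal S_B$.

The competitor has the same functions $L_v$, so its parameter $\tilde B$ also lies in $\mathcal S_B$. Uniqueness gives $\tilde B=B$, and (S.1) then gives $\tilde\lambda=\lambda$. Hence $\tilde\pi_1=\pi_1$, that is, $h_1=1$. ∎
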